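# Worst case analysis of Relax and Fix heuristics for joint replenishment: strong formulations versus surcharges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether a better formulation can give Relax and Fix heuristics a performance guarantee. For the joint replenishment problem with time-invariant setup costs, take any linear or semidefinite formulation of size $S\ge T$ that implies the $(l,S)$ inequalities and whose constraints do not depend on the costs. We show that Relax and Fix with $T$ periods and time windows of length at most $\ell$ has worst case ratio $\Omega(T/(\ell\log S))$. For polynomial size and non-overlapping windows of length $\ell$, this is tight up to a factor $\log T$. A change in the objective does give a guarantee. On the facility location formulation, tripling the cost of the relaxed periods yields a ratio of at most 3 for all forward windows and overlaps. Any factor above 2 on the relaxed setups can be made to work, while factors below 2 fail on every polynomial-size linear formulation of the above kind. The guarantee extends, with ratio $D+1$, to uncapacitated $D$-level lot-sizing with time-invariant setup costs and nonnegative echelon holding costs.

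**Keywords:** Production; lot-sizing; relax and fix heuristics; extended formulations; worst case analysis

## 1 Introduction

Relax and Fix is a standard way to obtain production plans from a Mixed Integer Programming (MIP) solver. A time window moves over the horizon. Setup variables are fixed before the window, binary inside it, and relaxed after it.

Absi and van den Heuvel (2019) showed that this heuristic can be arbitrarily bad. Their instances exploit the weakness of the aggregated formulation, and they asked what happens for other formulations and other problems. It is natural to expect that the defect disappears once enough valid inequalities or extra variables are added.

We address two questions. Can a strong formulation of reasonable size make Relax and Fix reliable on an NP-hard lot-sizing problem? If not, what can? We answer them for the joint replenishment problem (JRP), whose facility location formulation already has an integrality gap below 2. Unless stated otherwise, setup costs are time-invariant, demands and holding costs may vary, and windows move forward.

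The answer to the first question is negative. Consider any linear or semidefinite formulation of size $S\ge T$ that is at least as strong as the facility location formulation and does not depend on the costs. With windows of at most $\ell$ periods, the worst case ratio is

$$\Omega\left(\frac{T}{\ell\log S}\right)$$

(Proposition 5). Thus a bounded ratio requires size $2^{\Omega(T/\ell)}$. If the joint setup cost may vary over time, the same bound holds for every predetermined order of the periods (Proposition 8). Linear formulations built from the costs in polynomial time also fail, unless P = NP (Proposition 6).

The answer to the second question is to overprice the relaxed periods. Multiplying their cost by 3 in the facility location formulation gives a ratio of at most 3, whatever the windows and overlaps (Proposition 10). The critical factor on the relaxed setups is 2 (Corollary 11). A factor $D+1$ works for uncapacitated product structures with $D$ levels and nonnegative echelon holding costs (Proposition 13).

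Section 2 describes the framework and earlier work. Section 3 proves the lower bounds and Section 4 the guarantees. Section 5 concludes.

## 2 Relax and Fix heuristics for joint replenishment

### 2.1 A framework for arbitrary formulations

We write $[a,b]=\{a,\dots,b\}$ and $x^+=\max\{x,0\}$. The JRP has $T$ periods and $N$ items. A setup of item $i$ costs $f_i\ge0$, and every period with production incurs a joint setup cost $f_0\ge0$. Demand $j$ asks for $d_j>0$ units of item $i(j)$ by period $t(j)$. Keeping a unit of item $i$ from period $u$ to $u+1$ costs $h_{iu}\ge 0$. There are no capacities and no backlogging. Producing demand $j$ in period $s\le t(j)$ therefore costs

$$c_{js}=d_j\sum_{u=s}^{t(j)-1}h_{i(j),u},$$

which is non-increasing in $s$.

The facility location formulation (Krarup and Bilde, 1977) uses setup variables $y_{is}$ for $i\in[0,N]$, and the fraction $w_{js}$ of demand $j$ produced in period $s$. Its relaxation $P$ consists of the points $z=(w,y)$ with

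$$\sum_{s\le t(j)}w_{js}=1\quad\text{for all } j,\tag{1}$$

$$0\le w_{js}\le y_{i(j),s}\quad\text{for all } j,\ s\le t(j),\tag{2}$$

$$0\le y_{is}\le y_{0s}\le 1\quad\text{for all } i,s.\tag{3}$$

The cost of $z$ is $\sum_sK_s+\sum_jH_j$, where $K_s=\sum_{i=0}^Nf_iy_{is}$ and $H_j=\sum_sc_{js}w_{js}$. A *plan* is a point of $P$ with binary $y$ in which each demand is assigned to the latest possible setup of its item. We write OPT for the least cost of a plan and LP for the least cost over $P$.

A *strong formulation* is a closed convex set $Q\subseteq P$ that contains all plans. It is *linear of size $S$* if it is the projection of a polyhedron with $S$ inequalities. It is *semidefinite of size $S$* if it is the projection of the solution set of a linear matrix inequality of order $S$. Equations are not counted.

Except in Section 3.3.2, $Q$ may depend on the demands in any way, but not on the costs. The size of a formulation at horizon $T$ is its largest size over instances with $T$ periods, at most $T$ items and at most $T^2$ demands.

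This definition covers models written in other variables. The $(l,S)$ inequalities describe the convex hull of each single item (Barany et al., 1984). Hence $w$ can be appended to any model that implies them without affecting the heuristic.

The definition also covers every strengthening of the aggregated formulation when an "item" is a family of products sharing a setup. Indeed, regard each demand in our instances as a separate product. The aggregated formulation with tight big $M$ and no final inventory is then (1)–(3), up to scaling.

A Relax and Fix heuristic with window length at most $\ell$ is specified by periods $0=e_0<e_1<\dots<e_m=T$ and $b_1\le\dots\le b_m=T$ with $e_k\le b_k\le e_{k-1}+\ell$. Windows overlap when $e_k<b_k$. Iteration $k=1,\dots,m$ has two steps.

**Step 1** Minimize the objective over $Q$, with the setups in $[1,e_{k-1}]$ fixed and those in $[e_{k-1}+1,b_k]$ binary.

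**Step 2** Fix the setups in $[e_{k-1}+1,e_k]$ at the values found.

In the *classical* heuristic the objective is the cost. In the heuristic with *surcharges* $\alpha,\beta\ge1$, the objective of iteration $k$ is $\Phi_{b_k}$, where

$$\Phi_b(z)=\sum_{s\le b}K_s+\sum_{j:\,t(j)\le b}H_j+\alpha\sum_{s>b}K_s+\beta\sum_{j:\,t(j)>b}H_j.\tag{4}$$

The classical heuristic is the case $\alpha=\beta=1$, and $\Phi_T$ is always the true cost. All our bounds hold for every way of breaking ties.

### 2.2 Literature review

Relax and Fix is described by Wolsey (1998) and Pochet and Wolsey (2006). Belvaux and Wolsey (2000) and Akartunalı and Miller (2009) combine it with valid inequalities. Stadtler (2003) adjusts model data to account for the periods after the window.

The closest earlier work is that of Absi and van den Heuvel (2019). They prove unbounded ratios for the aggregated single-item formulation and observe that the single-item facility location formulation makes the heuristic exact. Federgruen et al. (2007) prove asymptotic optimality of related interval heuristics under bounds on the data. Our guarantees need no such bounds and hold even for windows of one period.

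The JRP is NP-hard (Arkin et al., 1989). Rounding the relaxation $P$ gives ratios of 1.8 (Levi et al., 2008) and 1.791 (Bienkowski et al., 2014). Our ratio of 3 does not improve on these dedicated algorithms. Its interest is that it holds for a general-purpose heuristic.

We use several known ideas. Bienkowski et al. (2015) encode vertex cover in the JRP to prove hardness. The repeated postponement in our instances resembles that of the present-biased planner of Kleinberg and Oren (2014). The size lower bounds for vertex cover are due to Bazzi et al. (2019) and Pelleriti and Pokutta (2026).

On the positive side, weighting a terminal cost is a known device in model predictive control (Limon et al., 2006). Our rounding step uses the filtering of Lin and Vitter (1992). As in Bosman and Olver (2020), it pays for setups through a decrease in the relaxed cost.

## 3 Analyzing Relax and Fix heuristics under arbitrary formulations

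### 3.1 Preliminaries

We begin with an upper bound in which the quality of the relaxation plays no role.

**Property 1** *On every strong formulation, the classical heuristic with $m$ iterations has cost at most $m\cdot\mathrm{OPT}$.*

**Proof** In the final plan, let $F_k$ be the cost of the setups made and the demands due in $[e_{k-1}+1,e_k]$. The optimal value of iteration $k$ is at least $F_1+\dots+F_k$.

Take an optimal plan and move all its setups from $[1,e_{k-1}]$ to period $e_{k-1}+1$. Combined with the fixed setups, this gives a plan that is feasible in iteration $k$ and costs at most $F_1+\dots+F_{k-1}+\mathrm{OPT}$. Hence $F_k\le\mathrm{OPT}$. □

For a graph $G=(V,E)$ with weights $\omega\ge0$, let $\tau(\omega)$ be the least weight of a vertex cover. A *relaxation* for $G$ is a set $R\subseteq[0,1]^V$ containing the incidence vectors of all vertex covers. Its size is defined as for formulations. We use two known results.

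**(A)** (Pelleriti and Pokutta, 2026, Main Theorem 3(iv), with factor $8/7$.) There are constants $C,n_0$ such that, for every $n\ge n_0$, some graph with at most $Cn$ vertices and at most $Cn$ edges has the following property. For every linear or semidefinite relaxation $R$ of size less than $2^n$, there are $\omega\ge0$ and $\xi\in R$ with $\omega\cdot\xi<\frac78\tau(\omega)$.

**(B)** (Bazzi et al., 2019, Theorem 1.1.) Fix $a,\gamma>0$. For infinitely many $n$, some graph with $n$ vertices has the following property. For every linear relaxation $R$ of size at most $n^a$, there are $\omega\ge0$ and $\xi\in R$ with $\omega\cdot\xi<(\frac12+\gamma)\tau(\omega)$.

In both results we may divide $\omega$ by $\tau(\omega)$ and then replace weights above 1 by 1. Every cover still has weight at least 1, and the truncation does not increase $\omega\cdot\xi$. We may therefore assume

$$\omega\in[0,1]^V,\qquad \tau(\omega)\ge1,\tag{5}$$

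with $\omega\cdot\xi<\frac78$ in (A) and $\omega\cdot\xi<\frac12+\gamma$ in (B).

### 3.2 The general construction

Our instances need one extra joint setup somewhere in a long stretch of waiting periods, and each period of delay costs $\varepsilon$. Choosing the items that join this setup is a vertex cover problem. Inside the window, that choice is priced at its integer value. Just after the window, it is priced at its lower relaxed value. So the heuristic postpones the setup in every iteration.

Fix $1\le\alpha<2$ and $\beta\ge1$, and put

$$\delta=\frac{2-\alpha}{4\alpha-2},\qquad \theta=\frac\alpha\beta,\qquad \rho_\alpha=\frac12+\frac{(2-\alpha)^2}{2\alpha(5\alpha-4)}.$$

Then $0<\delta\le\frac12$ and $\frac12<\rho_\alpha\le1$. Direct substitution gives

$$\frac{1+\delta}{\alpha}-2\delta=\frac12,\qquad \frac\delta\alpha+\frac12=\delta+(1-\delta)\rho_\alpha.\tag{6}$$

For the classical heuristic, $\delta=\frac12$ and $\theta=\rho_1=1$.

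**Periods.** Given $G=(V,E)$, list every edge $\lceil1/\delta\rceil$ times, and let $M$ be the length of the list. Suppose $L=T-3M-2\ge2$. Period 1 is followed by the *waiting periods* $W=[2,L]$, and then by the *closing periods*

$$g,\ r_0,\ a_1,\ a'_1,\ r_1,\ \dots,\ a_M,\ a'_M,\ r_M.$$

The sets $\{g\}$, $\{r_q\}$ and $\{a_q,a'_q\}$ are the *blocks*. There are $2M+2$ of them.

Every vertex *owns* period $g$. If the $q$th edge of the list is $uv$, then $u$ owns $a_q$ and $v$ owns $a'_q$. Let vertex $v$ own $\kappa_v$ periods, so that $\sum_v\kappa_v=2M+|V|$.

The periods owned by $v$ divide $[2,T]$ into consecutive *epochs* $E_0,E_1,\dots,E_{2\kappa_v}$ of $v$. The odd epochs are the single periods owned by $v$, and the even epochs are the remaining intervals. Thus $E_0=W$, and every other even epoch contains some $r_q$.

**Items.** The *toll* of an interval is the holding cost of the period just before it. Holding costs not specified as tolls are zero. The joint setup cost is $\delta$. Every item has a unit demand in period 1, so all setups of period 1 equal 1. Given $\omega\in[0,1]^V$ and $\varepsilon>0$, the other data are as follows.

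- *Vertex item $v$* has setup cost $(1+\delta)\omega_v$. Its demand number $n$ has quantity $\delta^{-n}$ and is due in the last period of $E_n$. The toll of $E_n$ is $\theta\omega_v\eta_n\delta^n$, where $\eta_0=2\delta$ and $\eta_n=\delta$ for $n\ge1$.
- The *block item* has setup cost 0 and a unit demand in the last period of each block. Each block has toll $\theta\delta$.
- The *waiting item* has setup cost 0 and a unit demand in each period of $W$. The toll of $W$ is $\varepsilon$.

Demand $n$ of vertex item $v$ costs nothing if it is produced in $E_n$. It costs $\theta\omega_v\eta_n$ if it is produced in the preceding epoch, or in period 1 when $n=0$. It costs at least $\theta\omega_v(\eta_n+1)$ if it is produced earlier.

The demands do not depend on $\omega$ or $\varepsilon$. Hence neither does $Q$.

**Reference plans.** For $p\in W$ and a vertex cover $U$, let $z(p,U)$ be the plan with the following setups after period 1.

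- The joint setup and the waiting item are set up in $p$.
- The joint setup and the block item are set up in $g$ and in every $r_q$. For the $q$th edge $uv$, they are also set up in $a_q$ if $u\notin U$, and in $a'_q$ if $u\in U$.
- Vertex item $v\notin U$ is set up in all periods it owns.
- Vertex item $v\in U$ is set up in $p$, and in the first period of type $r_q$ in each of $E_2,E_4,\dots,E_{2\kappa_v}$.

Since $U$ is a cover, every item setup is accompanied by a joint setup.

Each coordinate of $z(p,U)$ depends on the membership in $U$ of at most one vertex. Linear interpolation therefore gives an affine map $\xi\mapsto z(p,\xi)$, in which $y_{vp}=\xi_v$. Define

$$R=\{\xi\in\mathbb R^V:\ z(p,\xi)\in Q\text{ for all }p\in W\}.\tag{7}$$

This is a relaxation for $G$. If $Q$ has size $S$, then $R$ has size at most $TS$, using one copy of the description of $Q$ for each $p$. Taking the intersection over $p$ lets a single cost vector mislead the heuristic in all iterations.

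For $1\le b<L$, let $\Psi_b$ be $\Phi_b/\alpha$ without the holding cost of the waiting item. In $\Psi_b$, setups up to period $b$ have weight $1/\alpha$ and later setups have weight 1. The demands of the vertex and block items after period 1 have weight $\beta/\alpha$, which cancels the factor $\theta$. Put

$$\Gamma=\frac1\alpha\Big(\delta+(1+\delta)\sum_v\omega_v\Big)+(2M+2)\delta+\sum_v\omega_v\Gamma_v,\qquad \Gamma_v=2\delta+(1+2\delta)\kappa_v.$$

**Property 2** *For $p\in W$ and $1\le b<p$, we have $\Psi_b(z(p,\xi))=\Gamma+\delta+(1-\delta)\,\omega\cdot\xi$.*

**Proof** Period 1 and the blocks give the first two terms of $\Gamma$. The joint setup in $p$ gives $\delta$.

A vertex item $v\notin U$ has $\kappa_v$ further setups and pays for its even demands. It contributes $\omega_v[\kappa_v(1+\delta)+2\delta+\kappa_v\delta]=\omega_v\Gamma_v$.

A vertex item $v\in U$ has $\kappa_v+1$ further setups and pays for its odd demands. It contributes $\omega_v[(\kappa_v+1)(1+\delta)+\kappa_v\delta]=\omega_v(\Gamma_v+1-\delta)$. Interpolation gives the formula. □

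The next property says that a setup inside the window is expensive. It uses only the constraints of $P$, so it holds in every strong formulation.

**Property 3** *Assume (5), and let $1\le b<L$ and $W^0=W\cap[1,b]$. If $z\in P$ has binary setups in $W^0$ and a joint setup in some period of $W^0$, then*

$$\Psi_b(z)\ge\Gamma+\delta+(1-\delta)\rho_\alpha.$$

**Proof** *Vertex items.* Fix $v$ and write $\kappa=\kappa_v$. Let $Y_n=\sum_{s\in E_n}y_{vs}$. Split $Y_0=A_v+B_v$, where the integer $B_v$ is the part in $W^0$. For $n\ge1$ put $\pi_n=(1-Y_{n-1}-Y_n)^+$, and let

$$Z_v=\sum_{n=1}^{2\kappa}(Y_n+\pi_n)-\kappa,\qquad X_v=A_v+B_v+Z_v.$$

By (1) and (2), a fraction of at least $1-Y_n$ of demand $n$ is produced before $E_n$. For $n\ge1$, a fraction of at least $\pi_n$ is produced before $E_{n-1}$. Apart from its first setup, item $v$ therefore contributes at least $\omega_v$ times

$$(1+\delta)\Big(A_v+\frac{B_v}{\alpha}\Big)+2\delta(1-A_v-B_v)+\sum_{n=1}^{2\kappa}\big[(1+\delta)Y_n+\delta(1-Y_n)+\pi_n\big].$$

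By (6), this expression equals

$$\Gamma_v+(1-\delta)A_v+\tfrac12B_v+Z_v.\tag{8}$$

Consider the inequalities $Y_{n-1}+Y_n+\pi_n\ge1$. Adding them over all even $n\ge2$ gives $Z_v\ge0$.

Now fix an odd $n^*$, and add them over the odd $n\le n^*$ and the even $n>n^*$. These are $\kappa+1$ inequalities. Together they contain $Y_{n^*}$ twice and every other $Y_n$ once. Hence

$$Y_{n^*}\ge1-X_v.\tag{9}$$

*Blocks.* If the joint setups of a block sum to $x$, then these setups and the block item's demand contribute at least

$$\delta x+\delta(1-x)^+=\delta+\delta(x-1)^+.$$

For a block $\{a_q,a'_q\}$ of edge $uv$, (3) and (9) give $x\ge2-X_u-X_v$. Each edge has at least $1/\delta$ such blocks. So all blocks together contribute at least

$$(2M+2)\delta+\sum_{uv\in E}(1-X_u-X_v)^+.\tag{10}$$

For each edge $uv$, add $(1-X_u-X_v)^+$ to the $Z$-value of one endpoint, and call the resulting values $Z'_v$. Since $\omega\le1$, the increase in $\sum_v\omega_vZ_v$ is at most the sum in (10). The values $A+B+Z'$ of the two endpoints of each edge now add up to at least 1.

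*Waiting periods.* Let $A=\max_vA_v$. By assumption and by (3), the joint setups in $W$ contribute at least $\delta/\alpha+\delta A$. Altogether,

$$\Psi_b(z)\ge\Gamma+\frac\delta\alpha+\delta A+\sum_v\omega_v\big[(1-\delta)A_v+\tfrac12B_v+Z'_v\big].\tag{11}$$

Because the $B_v$ are integers, the set

$$U=\{v:\ B_v\ge1\ \text{ or }\ A_v+Z'_v\ge\tfrac12\}$$

is a vertex cover. By (5) it has weight at least 1. Every bracket in (11) is nonnegative, and for $v\in U$ it is at least $\frac12-\delta A$. Thus the sum in (11) is at least $\frac12-\delta A$.

We obtain $\Psi_b(z)\ge\Gamma+\delta/\alpha+\frac12$, and (6) completes the proof. □

**Property 4** *Assume (5), and suppose that some $\xi\in R$ has $\omega\cdot\xi\le\rho_\alpha-\gamma$ with $\gamma>0$. For $\varepsilon=\gamma/(4\ell)$, the ratio of the heuristic cost to OPT is at least*

$$\frac{\gamma T}{64\,\ell\,(M+|V|)}.$$

**Proof** Since $\gamma\le1$, we may assume $T\ge64\ell(M+|V|)$. We show by induction that no iteration with $b=b_k<L$ makes a setup in $W\cap[1,b]$.

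By the induction hypothesis and (7), the point $z(b+1,\xi)$ is feasible in iteration $k$. Its waiting item costs $\varepsilon(b-1)$. In any feasible point the waiting item costs at least $\varepsilon(e_{k-1}-1)$, so the possible saving is at most $\varepsilon\ell=\gamma/4$.

By Properties 2 and 3, a point with a setup in $W\cap[1,b]$ pays at least $\alpha(1-\delta)\gamma\ge\gamma/2$ more than $z(b+1,\xi)$ in the rest of $\Phi_b$. Such a point is not optimal, which completes the induction.

The first iteration with $b_k\ge L$ has $e_{k-1}\ge L-\ell$. So the final cost is at least $\varepsilon(L-\ell-1)\ge\varepsilon T/2$.

The plan $z(2,V)$ has joint setup cost at most $M+2$, item setup cost at most $\frac32\sum_v(\kappa_v+2)$, and holding cost at most $\sum_v\kappa_v$. Hence $\mathrm{OPT}\le8(M+|V|)$, and the bound follows. □

### 3.3 Worst case results under several settings

#### 3.3.1 Linear and semidefinite formulations

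Let $\alpha=\beta=1$, and let the formulation have size at most $S\ge T\ge2$ at horizon $T$. Take the graph of (A) for the least $n\ge n_0$ with $2^n>S^2$. Then $M+|V|=O(\log S)$.

If $T<64\ell(M+|V|)$, a lower bound of order $T/(\ell\log S)$ is trivial. Otherwise the instance of Section 3.2 exists and has at most $T$ items and $T^2$ demands. Its demands determine $Q$ and hence $R$, whose size is at most $TS<2^n$.

Result (A) now supplies $\omega$ and $\xi$, and Property 4 applies with $\gamma=\frac18$. We have proved our main lower bound.

**Proposition 5** *There is an absolute constant $c>0$ with the following property. For every cost-independent strong formulation, linear or semidefinite, of size at most $S$ at horizon $T$, where $S\ge T\ge2$, the classical heuristic with windows of length at most $\ell$ and any overlap has worst case ratio at least*

$$\frac{c\,T}{\ell\log S}.$$

For polynomial size and non-overlapping windows of length $\ell$, the ratio thus lies between $\Omega(T/(\ell\log T))$ and the bound $\lceil T/\ell\rceil$ of Property 1.

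For fixed $\ell$, a bounded ratio requires size $2^{\Omega(T)}$. This order is best possible. The convex hull of the faces of $P$ with binary joint setups has size $2^{O(T)}$ (Balas, 1998). Each such face splits into exact single-item relaxations, so the heuristic is optimal on this hull.

#### 3.3.2 Formulations that depend on the costs

Cutting plane routines choose their inequalities after seeing the costs. Suppose, then, that a polynomial-time algorithm reads the whole instance and writes down a strong linear formulation $Q$. Fix $\ell$ and $\sigma\in(0,1)$, and suppose that the classical heuristic has ratio at most $T^{1-\sigma}$ for all large $T$.

Given a graph $G$ and an integer $k\in[1,|V|]$, put $\omega_v=\gamma=1/k$ and $\varepsilon=\gamma/(4\ell)$. Choose $T$ large, but polynomial in the size of $G$, with $T^\sigma>64k\ell(M+|V|)$. In polynomial time we can build the instance and $Q$, and compute $\rho=\min_{\xi\in R}\omega\cdot\xi$ by linear programming.

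If $G$ has a cover with fewer than $k$ vertices, then $\rho\le1-\gamma$. If it has none, then (5) holds. In that case $\rho\le1-\gamma$ would give a ratio above $T^{1-\sigma}$ by Property 4, so $\rho>1-\gamma$. Thus $\rho$ decides the vertex cover problem.

**Proposition 6** *Fix $\ell$ and $\sigma\in(0,1)$. Unless P = NP, no strong linear formulation constructed from the instance in polynomial time gives the classical heuristic a ratio of at most $T^{1-\sigma}$ for all large $T$.*

#### 3.3.3 Surcharges below 2

Fix $1\le\alpha<2$, $\beta\ge1$ and $\sigma\in(0,1)$. Consider a cost-independent strong linear formulation of size polynomial in $T$, and put $\gamma=\frac12(\rho_\alpha-\frac12)>0$.

For a graph with $n$ vertices, take $T=n^{\lceil3/\sigma\rceil}$. Then $M+|V|=O(n^2)$, and $R$ has size polynomial in $n$. For infinitely many $n$, result (B) gives a graph, weights satisfying (5), and a point $\xi\in R$ with

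$$\omega\cdot\xi<\tfrac12+\gamma=\rho_\alpha-\gamma.$$

Property 4 yields a ratio of $\Omega(T/(\ell n^2))$. Since $T^\sigma\ge n^3$, we obtain the following result.

**Proposition 7** *Let $1\le\alpha<2$, $\beta\ge1$ and $\sigma\in(0,1)$. For every cost-independent strong linear formulation of polynomial size, there are infinitely many $T$ for which the heuristic with surcharges $\alpha,\beta$ and windows of length at most $\ell$ has worst case ratio at least $T^{1-\sigma}/\ell$.*

This includes the classical heuristic and does not use result (A).

#### 3.3.4 Other fixing orders

Suppose the periods are listed in an order that depends only on $T$, and the windows are intervals of this list. We take $\alpha=\beta=1$ and let the joint setup cost vary over time. We use the graph of Section 3.3.1, with $\gamma=\frac18$ and $\varepsilon=\gamma/(4\ell)$. Again we may assume $T\ge64\ell(M+|V|)$.

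**Placing the periods.** Take the $2(3M+2)$ periods of $[2,T]$ that come last in the list. Split them chronologically into an early half and a late half. Every other period of $[2,T]$ lies before the whole late half or after the whole early half. One of these alternatives holds for at least half of those periods. Let these form $W$, so that $|W|-\ell\ge T/4$.

In the first case, the late half serves as the closing periods. In the second case, the early half does, in reverse chronological order. The remaining periods of $[2,T]$ are *unused*. They are skipped when blocks, epochs and tolls are defined.

In the reversed case, the epochs of $v$ occur in the order $E_{2\kappa_v},\dots,E_0$. We then give demand $n$ the quantity $\delta^n$, and $E_n$ the toll $\omega_v\eta_n\delta^{-n}$. Demand $n$ again costs $\omega_v\eta_n$ from the chronologically preceding epoch (period 1 if there is none), and at least $\omega_v(\eta_n+1)$ from earlier. The only change in the calculations is that $\pi_n$ is paid by demand $n-1$.

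**Costs.** Number the waiting periods $p_1,\dots,p_{|W|}$ in list order, and give $p_n$ the joint setup cost $\frac12+\varepsilon n$. After period 1, the waiting item now has one unit demand, due in the latest waiting period. Its toll for $W$ is $\varepsilon|W|$. Define $R$ by (7), and choose $\omega,\xi$ by (A).

Give the unused periods a joint setup cost larger than $\sum_jc_{j1}$ and larger than the cost of every $z(p,\xi)$. In any point of $P$, we can then move production from unused periods to period 1 and delete their setups without increasing the cost.

For $\alpha=\beta=1$, the proof of Property 3 works for any subset $W^0\subseteq W$. Hence a point with binary setups in $W^0$ and a joint setup in $p_n\in W^0$ costs at least $\Gamma+1+\varepsilon n$. By Property 2, the point $z(p_n,\xi)$ costs at most $\Gamma+1-\gamma/2+\varepsilon n$.

**The run.** Consider an iteration by which exactly $n<|W|$ waiting periods have entered a window. All closing periods are still relaxed. If no waiting or unused period has been fixed open, then $z(p_{n+1},\xi)$ is feasible.

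A waiting period in the current window has index at least $n+1-\ell$. Opening it costs at least $\Gamma+1-\gamma/4+\varepsilon(n+1)$, which exceeds the cost of $z(p_{n+1},\xi)$. Opening an unused period also costs more.

By induction, $p_1,\dots,p_{|W|-\ell}$ are all fixed closed. The final solution therefore pays at least $\varepsilon(|W|-\ell)\ge\varepsilon T/4$, either for a joint setup or for the toll. The plan $z(p_1,V)$ costs at most $8(M+|V|)+\varepsilon=O(\log S)$.

**Proposition 8** *If the joint setup cost may vary over time, Proposition 5 holds for every fixing order of the periods that depends only on $T$.*

## 4 Analyzing Relax and Fix heuristics with surcharges

In this section setup costs are time-invariant, windows move forward, and $Q=P$.

### 4.1 Joint replenishment

When a period enters the window, its surcharge disappears. The next property shows that this saving pays for making the period binary.

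**Property 9** *Let $2/\alpha+1/\beta\le1$ and $t\in[1,T]$. Suppose that $z\in P$ has binary setups in $[1,t-1]$. Then some $z'\in P$ has the same setups in $[1,t-1]$, has binary setups in period $t$, and satisfies $\Phi_t(z')\le\Phi_{t-1}(z)$.*

**Proof** In period $t$, open the joint setup if $y_{0t}\ge2/\alpha$. Open item $i$ if the joint setup is opened and $y_{it}\ge1/\alpha$. Close all other setups of period $t$.

Put $\nu_i=y_{it}$ for each closed $i\in[0,N]$, and $\nu_i=0$ for each opened item. If the joint setup is opened, put $\nu_0=1/\alpha$. In all cases $\nu_i\le\nu_0$, and

$$y'_{it}+\alpha\nu_i\le\alpha y_{it}.\tag{12}$$

If $t<T$, set $y'_{i,t+1}=\min\{1,\,y_{i,t+1}+\nu_i\}$. Then (3) holds, and by (12) the setup part of the objective does not increase.

A demand keeps its assignment if it is due before $t$ or if its item is opened. Its weight in the objective does not increase. It remains to treat a demand $j$ with $t(j)\ge t$ whose item $i$ is closed.

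If $t(j)>t$, move $w_{jt}$ to period $t+1$. This respects (2), because $w_{jt}\le\nu_i$ and $w_{jt}+w_{j,t+1}\le1$. It does not increase $H_j$.

If $t(j)=t$, then $w_{jt}\le y_{it}<2/\alpha$. Set $w'_{jt}=0$, and $w'_{js}=w_{js}/(1-w_{jt})$ for $s<t$. This respects (2), because $w_{js}>0$ implies $y_{is}=1$ for $s<t$. The cost $H_j$ grows by a factor of at most $1/(1-2/\alpha)\le\beta$, while its weight drops from $\beta$ to 1. □

Let $z^0$ minimize $\Phi_0$ over $P$, put $b_0=0$, and let $z^k$ be the solution of iteration $k$. Apply Property 9 to $z^{k-1}$ successively for $t=b_{k-1}+1,\dots,b_k$. The result is feasible in iteration $k$, so

$$\Phi_{b_k}(z^k)\le\Phi_{b_{k-1}}(z^{k-1}).$$

Since $\Phi_{b_m}$ is the true cost, we obtain the following guarantee.

**Proposition 10** *Let $2/\alpha+1/\beta\le1$. On the facility location formulation of the JRP, the heuristic with surcharges $\alpha,\beta$ has cost at most $\max\{\alpha,\beta\}\cdot\mathrm{LP}$, for all window lengths and overlaps. In particular, $\alpha=\beta=3$ gives a ratio of at most 3.*

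The subproblems need not be solved to optimality. Property 9 constructs a starting solution for each of them, and any solution at least as good preserves the guarantee.

Taking $\beta=\alpha/(\alpha-2)$ and combining with Proposition 7 locates the critical surcharge.

**Corollary 11 (Threshold)** *Fix $\ell$ and $\alpha\ge1$ with $\alpha\ne2$. There exist $\beta\ge1$ and a cost-independent strong linear formulation of polynomial size that give the heuristic a bounded worst case ratio if and only if $\alpha>2$.*

One can also keep the classical objective and impose the surcharge through a single constraint.

**Corollary 12 (Safeguard)** *Let $\mu\ge1$, and define $\Phi_b$ with $\alpha=\beta=3$. Add the constraint $\Phi_{b_k}(z)\le3\mu\,\mathrm{LP}$ to iteration $k$ of the classical heuristic on $P$. Then every iteration is feasible and the final cost is at most $3\mu\,\mathrm{LP}$. Every run of the classical heuristic that ends with cost at most $\mu\,\mathrm{LP}$ is also a run of the modified heuristic.*

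**Proof** We have $\Phi_0(z^0)=3\,\mathrm{LP}$, so feasibility follows by induction from Property 9. The constraint of the last iteration bounds the final cost.

In a classical run the feasible sets shrink, so the optimal values do not decrease. If the last value is at most $\mu\,\mathrm{LP}$, every iterate satisfies the added constraint and remains optimal. □

### 4.2 Multi-level lot-sizing

Consider an acyclic product structure without capacities or lead times, with time-invariant setup costs $f_i$ and nonnegative echelon holding costs $h_{iu}$. Let $\lambda_i=1$ if item $i$ has no components. Otherwise let $\lambda_i$ be one more than the largest value among its components. The number of levels is $D=\max_i\lambda_i$.

We use the multi-commodity formulation (see Pochet and Wolsey, 2006). Each external demand is exploded into a tree of demands with the same due period. A demand for an item has one child for each component of that item, with the quantity given by the bill of materials. The costs $c_{js}$ are computed as before, from the echelon holding costs.

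Write $\bar w_j(u)=\sum_{s\le u}w_{js}$. The relaxation consists of (1), (2), the bounds $0\le y\le1$, and

$$\bar w_{j'}(u)\ge\bar w_j(u)\quad\text{for every child }j'\text{ of }j\text{ and every }u.\tag{13}$$

Its size is polynomial for fixed $D$. There is no joint setup, and $\Phi_b$ is again given by (4). We show that Property 9 holds for this model whenever $D/\alpha+1/\beta\le1$.

*Setups.* Open item $i$ in period $t$ if $y_{it}\ge\lambda_i/\alpha$, and in that case put $\nu_i=(\lambda_i-1)/\alpha$. Otherwise close it and put $\nu_i=y_{it}$. Raise the setups of period $t+1$ as before. Then (12) holds, and $\nu_i\le\lambda_i/\alpha$ for every $i$. Demands due before $t$ are left unchanged.

*Demands due after $t$.* Move $\min\{w_{jt},\nu_{i(j)}\}$ from period $t$ to $t+1$. For a closed item this is all of $w_{jt}$. So (2) holds, and $H_j$ does not increase. The only cumulative value that changes is

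$$\bar w'_j(t)=\max\{\bar w_j(t-1),\ \bar w_j(t)-\nu_{i(j)}\}.\tag{14}$$

Let $j'$ be a child of $j$. If $i(j)$ is closed, then

$$\bar w'_j(t)=\bar w_j(t-1)\le\bar w_{j'}(t-1)\le\bar w'_{j'}(t).$$

If $i(j)$ is opened, then $\nu_{i(j')}\le\lambda_{i(j')}/\alpha\le\nu_{i(j)}$. Both terms in (14) are then at least as large for $j'$ as for $j$. Hence (13) is preserved.

*Demands due in $t$.* Put $\bar w'_j(u)=\min\{1,\beta\bar w_j(u)\}$. This preserves (1) and (13). It also gives $0\le w'_{js}\le\beta w_{js}$, so the drop in weight from $\beta$ to 1 pays for the new cost.

If $i(j)$ is closed, then $\bar w_j(t-1)>1-D/\alpha\ge1/\beta$, and so $w'_{jt}=0$. Thus $w'_j$ is positive only in periods whose setup equals 1, and (2) holds.

This proves Property 9 for the multi-level model. The argument preceding Proposition 10 now applies unchanged.

**Proposition 13** *Consider uncapacitated lot-sizing on any acyclic product structure with $D$ levels, zero lead times, time-invariant setup costs and nonnegative echelon holding costs. On the multi-commodity formulation, the heuristic with $\alpha=\beta=D+1$ has cost at most $(D+1)\cdot\mathrm{LP}$, for all window lengths and overlaps.*

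## 5 Conclusion and future research

For joint replenishment, the poor worst case behavior of Relax and Fix is not a consequence of weak formulations alone. A small error in the relaxed part can be paid again in every window. With windows of fixed length, a cost-independent strong formulation needs exponential size to prevent this. Overpricing the relaxed periods prevents it on the standard formulation.

Several questions remain. The case $\alpha=2$ is open, as is the logarithmic gap between Property 1 and Proposition 5. Our lower bounds use time-varying holding costs and demands, and they do not cover fixing orders chosen from the costs. Our guarantees do not cover capacities, because production cannot then be postponed freely. Finally, we have not tested surcharges or the safeguard computationally, and their effect on typical instances deserves study.
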